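\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\I{\mathbb I}
\def\N{\mathbb N}
\def\cG{\mathcal G}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\cE{\mathcal E}
\def\cl{\operatorname{cl}}

\title{A short proof of the criterion for consistent testing\\ on infinite random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryabko's criterion says that a set $H_0$ of stationary ergodic random graphs can be
consistently tested against its complement exactly when every distribution in the closure
of $H_0$ has almost all of its ergodic components in $H_0$. We give a short, self-contained
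proof. The test rejects once the empirical distance to $H_0$ has stayed large throughout a
window of sample sizes. The probability of this event is monotone in the length of the
window, so Dini's theorem bounds it uniformly over $H_0$, and no deviation inequality is
needed. An example shows that thresholding this distance at a single sample size, as in the
earlier argument for time series, does not always work.
\end{abstract}

\section{Introduction}
Suppose that a very large network is explored by a random walk, in order to check whether it
fits a model $H_0$. If the model is wrong, one may know little about the network beyond its
being stationary and ergodic. The natural alternative is then the set of all stationary
ergodic distributions outside $H_0$. A test should reject a correct model with probability
at most $\alpha$ at every sample size, and it should almost surely reject a wrong model from
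some time on. The main theorem of \citet{R17} characterizes the models that have such a test.

The difficulty is one of uniformity. The bound $\alpha$ has to hold for all members of $H_0$
at once, while the ergodic theorem treats one distribution at a time and gives no rate. Let
$D_n$ be the distance between $H_0$ and the frequencies observed in $n$ steps. Under the
condition of the theorem, $D_n\to0$ almost surely for every distribution in the compact set
$\cl H_0$, but this convergence need not be uniform, even in probability.

The purpose of this note is to remove the difficulty by replacing $D_n$ with
\[
 \min_{m\le j\le n}D_j .
\]
This statistic is monotone in $n$, and on a compact set monotone convergence of continuous
functions to $0$ is uniform. Taking the minimum does no harm under the alternative, where
$D_j$ has a positive limit. The theorem follows in a few lines (Section~\ref{s:test}).
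Sections~\ref{s:setup} and~\ref{s:sample} give the definitions and verify the routine facts
about them. From ergodic theory we use only Birkhoff's theorem and the classical ergodic
decomposition; no result of \citet{R17} or of the literature on testing is assumed.

\medskip
\noindent{\bf Related work: earlier proofs and tests.}
For the proof of the criterion, \citet{R17} refers to its counterpart for time series
\citep{R12}; see also \citet[Chapter~5]{R19}. Our comparison is with the argument as written
in the preprint \citep{R09}. There, sufficiency rests on a lemma that relates the deviations
of $D_n$ at two different sample sizes, by counting words in overlapping blocks and bounding
the boundary and tail terms. It is followed by an argument by contradiction, along a
convergent sequence of distributions and two sequences of sample sizes. Here both steps are
replaced by Dini's theorem. This also avoids a gap in that lemma, described in
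Section~\ref{s:ex}. The statistic $D_n$ and the use of the compactness of $\cl H_0$ are
Ryabko's, and our proof of necessity is his, in condensed form.

Spreading an error budget over countably many tests is a standard device. \citet{RR26} use it
to build power-one sequential tests for weakly compact i.i.d.\ hypotheses, obtaining
uniformity from a large-deviation bound that has no analogue for general ergodic data.
\citet{N06}, who extends the topological approach of \citet{DP94} to ergodic processes, and
\citet{Y26} use summable errors under assumptions that already include a form of uniformity.
The general idea that statements about finite windows can be uniform when rates of
convergence are not is familiar from work on the metastability of ergodic averages
\citep{T08,AGT10}.

\section{Setup: networks and walks}\label{s:setup}
The framework is that of \citet{R17}, which builds on \citet{BC12}. Fix $M\in\N$ and a finite
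set of marks. A {\em network} is a connected graph, finite or infinite, without loops or
multiple edges, with degrees at most $M$ and with a mark at each vertex. If the edges are
directed, then isomorphisms respect the directions, while distances and walks ignore them.
Let $\cG_*$ be the set of isomorphism classes of rooted networks $(G,o)$, and $\cG_\to$ that
of networks with a walk, $(G,o_1,o_2,\dots)$. (On a one-vertex network the walk stays put.)
The {\em shift} $\theta$ on $\cG_\to$ drops the first term of the walk.

Write $B_G(o,r)$ for the rooted subnetwork induced by the vertices within distance $r$
of~$o$. Call a function or an event on $\cG_*$ {\em $r$-local} if it is determined by the
class of $B_G(o,r)$. On $\cG_\to$, call it $r$-local if it is determined by the class of
$(B_G(o_1,r),o_1,\dots,o_{r+1})$. {\em Local} means $r$-local for some $r$. For each $r$
there are finitely many such classes, and each of the two spaces is the inverse limit of
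these finite sets. Both are therefore compact and metrizable, and in each the local events
form a countable algebra of clopen sets generating the Borel sigma-algebra. The spaces
$\cP(\cG_*)$ and $\cP(\cG_\to)$ of probability measures are then compact under weak
convergence, which here means convergence of the probabilities of all local events.

For a finite rooted network $g$ of radius $r(g)$, let
$F_g:=\{(G,o):B_G(o,r(g))\simeq g\}$. List these events as $F_1,F_2,\dots$, with radii
$r_1,r_2,\dots$, and fix summable weights $w_i>0$. The {\em distributional distance} is
\begin{equation}\label{eq:d}
 d(\mu,\nu):=\sum_i w_i\,|\mu(F_i)-\nu(F_i)|.
\end{equation}
It metrizes weak convergence on $\cP(\cG_*)$, because every local function is a finite linear
combination of the indicators $\I_{F_i}$. Indeed, the event $\{B_G(o,r)\simeq g\}$ is $F_g$ if
$r(g)=r$; if $r(g)<r$, it is $F_g$ minus the finitely many disjoint events
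$F_{g'}\subset F_g$ with $r(g')=r(g)+1$.

Given $\mu\in\cP(\cG_*)$, draw $(G,o)$ from $\mu$ and run a simple random walk
$O_1=o,O_2,\dots$ on $G$. Let $\mu_\to\in\cP(\cG_\to)$ be the law of the result. The
distribution $\mu$ is {\em stationary}, written $\mu\in\cS$, if $\mu_\to$ is
$\theta$-invariant. It is {\em stationary ergodic}, written $\mu\in\cE$, if $\mu_\to$ is also
ergodic.

\begin{proposition}[Continuity]\label{p:cont}
For each local event $A\subset\cG_\to$, the function $\mu\mapsto\mu_\to(A)$ is continuous.
The set $\cS$ is compact.
\end{proposition}
\begin{proof}
Let $p_A(G,o)$ be the probability of $A$ for the walk on a fixed rooted network $(G,o)$. If
$A$ is $r$-local then so is $p_A$, since the first $r$ steps are made from vertices whose
neighbours all lie in $B_G(o,r)$. Hence $\mu_\to(A)=\int p_A\,d\mu$ is continuous in $\mu$.
The event $\theta^{-1}A$ is $(r+1)$-local, so the equations
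$\mu_\to(A)=\mu_\to(\theta^{-1}A)$ for local $A$, which define $\cS$, define a closed set.
\end{proof}

We use two classical theorems, valid for any continuous map $\theta$ of a compact metric
space to itself; see, e.g., \citet{W82}.
\begin{itemize}
\item {\em Birkhoff's theorem.} If $\rho$ is an ergodic invariant probability measure and $f$
is bounded and measurable, then $\frac1n\sum_{t=0}^{n-1}f\circ\theta^t\to\int f\,d\rho$ holds
$\rho$-a.s.
\item {\em Ergodic decomposition.} The ergodic invariant probability measures form a Borel set
$\cE'$. For each invariant probability measure $P$ there is a unique probability measure $W$
on $\cE'$ such that $P(A)=\int\rho(A)\,dW(\rho)$ for all Borel $A$.
\end{itemize}
The statement of the criterion regards the decomposition of $\mu_\to$ as a measure on $\cE$.
For completeness we check that this is legitimate, that is, that in almost every component
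the walk is still a simple random walk.

\begin{proposition}[The measure $W_\mu$]\label{p:dec}
The set $\cE$ is Borel, and for each $\mu\in\cS$ there is a unique probability measure $W_\mu$
on $\cE$ such that
\begin{equation}\label{eq:dec}
 \mu_\to(A)=\int\nu_\to(A)\,dW_\mu(\nu)\quad\text{for all Borel }A\subset\cG_\to .
\end{equation}
In particular, if $\mu\in\cE$ then $W_\mu$ is the point mass at $\mu$.
\end{proposition}
\begin{proof}
The map $\nu\mapsto\nu_\to$ is a continuous injection of a compact space, hence a
homeomorphism onto its image, and $\cE$ is the preimage of $\cE'$. So it suffices to show that
the decomposition $W$ of $\mu_\to$ is carried by this image.

For an $r$-local event $A$ put $f:=\I_A-p_A(G,o_1)$ and
$a_n:=\frac1n\sum_{t=0}^{n-1}f\circ\theta^t$. For the walk on a fixed rooted network,
$f\circ\theta^t$ is a function of $O_1,\dots,O_{t+r+1}$, and by the Markov property it has mean
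$0$ given $O_1,\dots,O_{t+1}$. Terms of $a_n$ more than $r$ apart are thus orthogonal, and
$\int a_n^2\,d\mu_\to\le(2r+1)/n$. By Birkhoff's theorem and bounded convergence,
\[
 \int\Big(\int f\,d\rho\Big)^2dW(\rho)
 =\lim_n\iint a_n^2\,d\rho\,dW(\rho)=\lim_n\int a_n^2\,d\mu_\to=0 .
\]
Hence $W$-almost every $\rho$ satisfies $\rho(A)=\int p_A\,d\nu=\nu_\to(A)$, where $\nu$ is the
law of $(G,o_1)$ under $\rho$. The local events form a countable generating algebra, so
$\rho=\nu_\to$ for $W$-almost every $\rho$.
\end{proof}

\section{Samples, distance to a hypothesis}\label{s:sample}
Fix a non-decreasing sequence of integers $k(n)\to\infty$. The {\em sample} $S_n$ is the
subnetwork induced by the vertices within distance $k(n)$ of $\{O_1,\dots,O_n\}$, together
with the path $O_1,\dots,O_n$, up to isomorphism. Thus $S_n$ determines $S_j$ for $j\le n$,
and every event determined by $S_n$ is $(n+k(n))$-local.

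The frequencies that can be read from $S_n$ are
\[
 \hat\mu_n(F_i):=\frac1n\sum_{t=1}^n\I_{F_i}(G,O_t)\quad\text{if }r_i\le k(n);
\]
for the remaining $i$ put $\hat\mu_n(F_i):=0$. Formula~\eqref{eq:d} defines a metric on all
$[0,1]$-valued sequences indexed by the $F_i$. So for a non-empty $H_0\subset\cE$ we may set
\[
 D_n:=d(\hat\mu_n,H_0)=\inf_{\mu\in H_0}d(\hat\mu_n,\mu),
\]
which is a function of $S_n$.

\begin{proposition}\label{p:est}
For each $\nu\in\cE$, we have $D_n\to d(\nu,H_0)$ with $\nu_\to$-probability $1$.
\end{proposition}
\begin{proof}
By Birkhoff's theorem and since $k(n)\to\infty$, almost surely $\hat\mu_n(F_i)\to\nu(F_i)$ for
all $i$. Then $|D_n-d(\nu,H_0)|\le d(\hat\mu_n,\nu)\to0$ by dominated convergence
in~\eqref{eq:d}.
\end{proof}

\section{Testing: the criterion and its proof}\label{s:test}
A {\em test} assigns to each level $\alpha\in(0,1)$ a function $\psi^\alpha$ from samples to
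$\{0,1\}$. The value $1$ means that $H_0$ is rejected.

\begin{definition}[consistency]\label{d:cons}
A test is {\em consistent} for $H_0$ against $H_1$ if, for every $\alpha\in(0,1)$,
\begin{itemize}
\item[(I)] $\mu_\to(\psi^\alpha(S_n)=1)\le\alpha$ for all $\mu\in H_0$ and all $n\in\N$;
\item[(II)] $\nu_\to(\psi^\alpha(S_n)=1\text{ for all large }n)=1$ for all $\nu\in H_1$.
\end{itemize}
\end{definition}

\begin{theorem}[\citealp{R17}]\label{t:main}
For any $H_0\subset\cE$ the following are equivalent:
\begin{itemize}
\item[(i)] some test is consistent for $H_0$ against $H_1:=\cE\setminus H_0$;
\item[(ii)] $W_\mu(H_0)=1$ for every $\mu\in\cl H_0$.
\end{itemize}
\end{theorem}
The set $H_0$ is not assumed to be Borel. Condition (ii) may be read in the completion of
$W_\mu$, and the proof shows that under either condition $H_0$ is in fact Borel.

\begin{proof}
If $H_0$ is empty then both statements hold (always reject), so assume that it is not. By
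Proposition~\ref{p:cont}, $K:=\cl H_0$ is a compact subset of $\cS$.

\smallskip
(ii)$\Rightarrow$(i). Fix $\alpha$. For $1\le m\le n$ consider the event, determined by $S_n$,
\[
 A_{m,n}:=\{D_j>1/m\ \text{ for all } j=m,\dots,n\}.
\]
By Proposition~\ref{p:est}, the event $\{D_j\to0\}$ has probability $1$ under every member of
$H_0$. By (ii) and~\eqref{eq:dec}, the same is true under every $\mu\in K$. So for fixed $m$
the functions $\mu\mapsto\mu_\to(A_{m,n})$ decrease to $0$ on $K$ as $n\to\infty$. They are
continuous by Proposition~\ref{p:cont}, so by Dini's theorem they converge uniformly. Choose
$n_m\ge m$ with
\begin{equation}\label{eq:nm}
 \mu_\to(A_{m,n_m})\le\alpha2^{-m}\quad\text{for all }\mu\in K,
\end{equation}
and let
\[
 \psi^\alpha(S_n)=1\quad\text{if and only if}\quad
 A_{m,n_m}\text{ occurs for some $m$ with }n_m\le n .
\]
Summing~\eqref{eq:nm} over $m$ gives (I).

Now let $\nu\in H_1$. Since $W_\nu$ is the point mass at $\nu$, we have $W_\nu(H_0)=0$, so
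$\nu\notin K$ by (ii). Hence $D_j\to d(\nu,H_0)>0$ almost surely. On this event, every
sufficiently large $m$ satisfies $D_j>1/m$ for all $j\ge m$. For such an $m$ the event
$A_{m,n_m}$ occurs, and the test rejects at all times $n\ge n_m$. This is (II).

\smallskip
(i)$\Rightarrow$(ii). Fix $\alpha$ and put $R_n:=\{\psi^\alpha(S_n)=1\}$. By (I) and
Proposition~\ref{p:cont}, $\mu_\to(R_n)\le\alpha$ for all $\mu\in K$. By (II),
$\nu_\to(R_n)\to1$ for all $\nu\in H_1$. In particular $H_1$ is disjoint from $K$, so
$H_1=\cE\setminus K$ and $H_0=\cE\cap K$ are Borel. For $\mu\in K$, bounded convergence
and~\eqref{eq:dec} give
\[
 W_\mu(H_1)=\lim_n\int_{H_1}\nu_\to(R_n)\,dW_\mu(\nu)\le\sup_n\mu_\to(R_n)\le\alpha .
\]
As $\alpha$ is arbitrary, $W_\mu(H_0)=1$.
\end{proof}

The construction gives somewhat more than the definition asks for.

\begin{corollary}\label{c:more}
Under the conditions of Theorem~\ref{t:main}, a consistent test can be chosen to have either
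one of the following properties for every $\mu\in H_0$:
\begin{itemize}
\item[(a)] the probability that $\psi^\alpha$ ever rejects is at most $\alpha$;
\item[(b)] almost surely, $\psi^\alpha$ rejects only finitely many times.
\end{itemize}
\end{corollary}
\begin{proof}
The test above has property (a), by~\eqref{eq:nm}. For (b), take the $n_m$ strictly increasing
and hold each decision until the next one, as in \citet{N06} and \citet{Y26}: output $0$ for
$n<n_1$, and the indicator of $A_{m,n_m}$ for $n_m\le n<n_{m+1}$. Then \eqref{eq:nm} gives (I)
and, by the Borel--Cantelli lemma, (b). Under $H_1$ the events $A_{m,n_m}$ almost surely occur
for all large $m$, which gives (II).
\end{proof}

\section{An example: one sample size is not enough}\label{s:ex}
Nothing in this section is needed for the proof; it explains why windows are used. We state
the example for binary time series. There the $F_i$ are the cylinders of finite words, $S_n$
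is $X_1,\dots,X_n$, and $\hat\mu_n$ lists the frequencies of words. Section~\ref{s:test}
applies to this setting word for word, with $\mu_\to=\mu$.

Let $\zeta_0,\zeta_1$ be the laws of the two constant sequences, and let $\rho_L$ be the law of
a uniformly random shift of the periodic sequence $0^L1^L0^L1^L\dots$\,. All of these are
stationary ergodic.

\begin{proposition}\label{p:ex}
The set $H_0:=\{\zeta_0,\zeta_1,\rho_1,\rho_2,\dots\}$ satisfies condition {\rm(ii)}. However,
for $\alpha<1/2$, no rule that rejects exactly when $D_n>\gamma_n$, with deterministic
thresholds $\gamma_n$, satisfies both {\rm(I)} and {\rm(II)}.
\end{proposition}
\begin{proof}
Under $\rho_L$, a block of fixed length is non-constant with probability $O(1/L)$, so by
symmetry $\rho_L\to(\zeta_0+\zeta_1)/2$. This is the only point of $\cl H_0\setminus H_0$, and
its ergodic components are in $H_0$. Thus (ii) holds.

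Let $w$ be the weight of the word $1$ in~\eqref{eq:d}. Each member of $H_0$ gives this word
probability $0$, $\frac12$ or $1$. Hence $D_n\ge w/8$ whenever the frequency of ones lies in
$[\frac18,\frac38]\cup[\frac58,\frac78]$. Under $\rho_n$, the sum $X_1+\dots+X_n$ takes each of
the values $1,\dots,n-1$ with probability $1/n$, so $\liminf_n\rho_n(D_n\ge w/8)\ge1/2$.
Therefore (I) forces $\gamma_n\ge w/8$ for all large $n$. For small $p>0$, the i.i.d.\
Bernoulli$(p)$ process is outside $H_0$ and at distance less than $w/8$ from $\zeta_0$. Under
this process, almost surely $D_n<w/8\le\gamma_n$ for all large $n$, and (II) fails.
\end{proof}

The test of \citet{R09} has exactly this form, so it is not consistent for this $H_0$. The
step at fault is the passage from (6) to (7) in Lemma~2 of that preprint. It moves an infimum
over the hypothesis inside an average over blocks, which is justified for a convex set of
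distributions but not for an arbitrary one. The criterion itself is unaffected:
Section~\ref{s:test} proves it for time series as well as for graphs.

\section{Discussion}
The proof of Theorem~\ref{t:main} uses four things: the compactness of $\cl H_0$, the
continuity of finite-sample probabilities, the decomposition~\eqref{eq:dec}, and an estimator
that is almost surely consistent on $\cE$. It never cuts a sample into shifted blocks. This
bears on the question of {\bf other sampling schemes} raised by \citet{R17}. Suppose that a
scheme produces nested samples, that for each $n$ the law of the $n$th sample given $(G,o)$
depends only on a ball of bounded radius, and that some estimator based on these samples
converges almost surely to $\nu$ under each $\nu\in\cE$. Then the same proof applies, so all
such schemes can test the same hypotheses against their complements.

For time series, Corollary~\ref{c:more}(b) gives, for complementary hypotheses, the implication
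from asymmetric to {\bf asymptotic consistency} in \citet[Conjecture~5.2]{R19}. The other
implication in that conjecture was proved by \citet{Y26}. We do not treat arbitrary pairs
$H_0,H_1$.

Finally, like the criterion itself, the construction concerns existence. The window ends $n_m$
depend on $H_0$, and Dini's theorem gives no bound on them. Obtaining {\bf practical tests} for
a particular graph model requires estimating them for that model.

\begin{thebibliography}{12}

\bibitem[Avigad et~al.(2010)Avigad, Gerhardy, and Towsner]{AGT10}
Jeremy Avigad, Philipp Gerhardy, and Henry Towsner.
\newblock Local stability of ergodic averages.
\newblock \emph{Transactions of the American Mathematical Society}, 362:261--288, 2010.

\bibitem[Benjamini and Curien(2012)]{BC12}
Itai Benjamini and Nicolas Curien.
\newblock Ergodic theory on stationary random graphs.
\newblock \emph{Electronic Journal of Probability}, 17(93):1--20, 2012.

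\bibitem[Dembo and Peres(1994)]{DP94}
Amir Dembo and Yuval Peres.
\newblock A topological criterion for hypothesis testing.
\newblock \emph{The Annals of Statistics}, 22(1):106--117, 1994.

\bibitem[Nobel(2006)]{N06}
Andrew~B. Nobel.
\newblock Hypothesis testing for families of ergodic processes.
\newblock \emph{Bernoulli}, 12(2):251--269, 2006.

\bibitem[Ram and Ramdas(2026)]{RR26}
Ashwin Ram and Aaditya Ramdas.
\newblock Power one sequential tests exist for weakly compact $\mathcal P$ against
$\mathcal P^c$.
\newblock arXiv:2604.03218, 2026.

\bibitem[Ryabko(2009)]{R09}
Daniil Ryabko.
\newblock A criterion for hypothesis testing for stationary processes.
\newblock arXiv:0905.4937, 2009.

\bibitem[Ryabko(2012)]{R12}
Daniil Ryabko.
\newblock Testing composite hypotheses about discrete ergodic processes.
\newblock \emph{Test}, 21(2):317--329, 2012.

\bibitem[Ryabko(2017)]{R17}
Daniil Ryabko.
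\newblock Hypotheses testing on infinite random graphs.
\newblock In \emph{Algorithmic Learning Theory}, 2017. arXiv:1708.03131.

\bibitem[Ryabko(2019)]{R19}
Daniil Ryabko.
\newblock \emph{Asymptotic Nonparametric Statistical Analysis of Stationary Time Series}.
\newblock Springer, 2019. arXiv:1904.00173.

\bibitem[Tao(2008)]{T08}
Terence Tao.
\newblock Norm convergence of multiple ergodic averages for commuting transformations.
\newblock \emph{Ergodic Theory and Dynamical Systems}, 28:657--688, 2008.

\bibitem[Walters(1982)]{W82}
Peter Walters.
\newblock \emph{An Introduction to Ergodic Theory}.
\newblock Springer, 1982.

\bibitem[Yao(2026)]{Y26}
Senhan Yao.
\newblock Uniform testability implies asymmetric testability.
\newblock arXiv:2608.07854, 2026.

\end{thebibliography}
\end{document}
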